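# Estimating Day Shifts on Erdős–Rényi Graphs at the Optimal Rate under Unknown Symmetric Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*— The daily start times of a traffic light plan can be estimated from noisy differences between pairs of days. When the pairs form an Erdős–Rényi graph $G(m,p)$ with $mp\gtrsim\log m$ and the errors are i.i.d. normal, Rottenstreich et al. bound the error of least squares by $O(\sigma/\sqrt{mp})$. For the same graphs, we determine the best possible error, up to absolute constants, for i.i.d. errors with any symmetric log-concave density. One deterministic estimator attains it without knowing the density. The gain over least squares can be of order $\sqrt{mp}$: for errors uniform on $[-M,M]$, the root mean squared error is of order $M/(mp)$. The same estimator is also rate-optimal for the worst day. Its upper bounds hold for every symmetric unimodal density, with no moment assumption. If $mp$ only exceeds an absolute constant, they still cover all but a fraction $e^{-\Omega(mp)}$ of the days.**

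## I. Introduction

A periodic traffic light plan may start at a different moment each day, so trajectories from several days must be aligned before they are pooled. Rottenstreich et al. [1] estimate the shift between pairs of days, remove the ambiguity modulo the cycle time, and combine the differences by least squares.

Their main theorem concerns the last step. It assumes $m$ days, a graph $G(m,p)$ of available pairs with $p>H\log(m)/m$, and i.i.d. normal errors of variance $\sigma^2$. With probability $1-\epsilon$, the root mean squared error (RMSE) is then $O_\epsilon(\sigma/\sqrt{mp})$. The statement in [1] displays $H\sigma/(mp)$, but its proof and its later use have the square root. Theorem 2 below confirms that normal errors require the square root.

The normal case is well understood. The covariance of least squares is $\sigma^2$ times the pseudoinverse of the graph Laplacian [2], whose trace concentrates on sufficiently dense Erdős–Rényi graphs [3]. Gao and Zhang [4] found the exact minimax constant for the circular analogue. Least absolute deviations [5] and truncated least squares [6] have been proposed against outliers. However, the unwrapping step of [1] works with *bounded* errors, and these can be much more informative than their variance suggests.

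This effect is well studied for a single location parameter. Kao, Xu and Zhang [7] and Compton and Valiant [8] adapt to classes of unknown symmetric noise, up to logarithmic factors. Wang and Gao [9] removed these factors for symmetric unimodal densities with monotone hazard rate. Expressing the optimal rate through dyadic quantile gaps, and choosing weights from their empirical versions, is due to [9], and we use both ideas. Related regression problems are studied in [10] for uniform noise and in [11] for unknown symmetric log-concave noise.

On a graph, each day appears in only about $mp$ observations, and each of these involves another unknown day. Errors in the neighbors blur the fine features of the noise on which a fast rate depends. To our knowledge, the optimal rate in this setting was not known for general symmetric log-concave noise, even when the density is given.

**Contributions.** We show that, up to constants, neither the unknown neighbors nor the unknown density cost anything for such noise. Let $r_f$ be the rate defined in (2).

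- For every symmetric unimodal density $f$, our estimator has $k$-th largest error $O\big(r_f(mp/\log(em/k))\big)$, up to a common offset. This holds simultaneously for all $k$ with $\log(em/k)\le mp/H$, where $H$ is an absolute constant. When $mp\ge H\log(em)$, its RMSE is $O(r_f(mp))$ (Theorem 1).
- For a class containing all symmetric log-concave densities and the Cauchy density, no estimator does better, even if it knows $f$. This applies to the RMSE and to each of these ranks $k$ up to a small constant fraction of $m$ (Theorem 2).

We keep the assumption of [1] that errors on different pairs are independent. Our constants are not optimized.

**Terminology.**

*Symmetric unimodal density* - An even density that is nonincreasing on $(0,\infty)$. Every even log-concave density is one.

*Offset* - A number added to all shifts. Differences carry no information about it.

*Reference group* - A set of days that already have estimates, against which other days are located.

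TABLE I. Main notation

| Symbol | Meaning |
|---|---|
| $m$, $p$ | number of days, edge probability |
| $n$ | $mp$ |
| $s_i$ | shift of day $i$ |
| $L_k$ | $\log(em/k)$ |
| $\lvert v\rvert_{(k)}$ | $k$-th largest absolute value of a coordinate of $v$ |
| $c$, $C$ | positive absolute constants that may change between lines |

## II. The Day Shifts Estimation Problem with Unknown Noise

**Problem Statement.** Let $G=(V,E)\sim G(m,p)$ and $s\in\mathbb R^V$. We observe $G$ and

$$d_{i,j}=s_i-s_j+\beta_{i,j},\qquad \{i,j\}\in E. \tag{1}$$

Here $\beta_{j,i}=-\beta_{i,j}$. The errors of different pairs are independent of each other and of $G$, and have a common symmetric unimodal density $f$. We wish to estimate $s$ up to an offset, without knowing $f$ or $p$.

For $\beta\sim f$, let $T(y)=\Pr(|\beta|>y)$. On $[0,\infty)$ this function is continuous and convex, and it is strictly decreasing while positive. Let $Q:(0,1]\to[0,\infty)$ be its inverse. For integers $h\ge0$ and real $x\ge1$, define

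$$w_h=Q(2^{-h-1})-Q(2^{-h}),\qquad r_f(x)=\Big(x\sum_{h\ge0:\ 2^h\le x}2^{-h}w_h^{-2}\Big)^{-1/2}. \tag{2}$$

The function $r_f$ is decreasing. Convexity of $T$ gives $w_{h+1}\ge w_h/2$, so doubling $x$ at most triples the sum in (2). Hence

$$r_f(x/\Lambda)\le3\Lambda^2r_f(x)\qquad(1\le\Lambda\le x). \tag{3}$$

**Example 1.** *For errors uniform on $[-M,M]$, we have $w_h=M2^{-h-1}$ and $r_f(n)\asymp M/n$. Compare this with least squares on a connected graph with Laplacian $\mathbf L$. For any centered noise of variance $\sigma^2$, its expected mean squared error is*

$$\frac{\sigma^2\operatorname{tr}\mathbf L^+}{m}\ge\frac{\sigma^2(m-1)^2}{2m|E|}.$$

*For uniform errors and $|E|\asymp mn$, the square root of this bound is of order $M/\sqrt n$.*

## III. The Proposed Three-Stage Approach

### A. Overview of the Approach

We pass estimates along a chain of disjoint groups of days. All days of a group sample their neighbors from the same reference group. The errors of that group therefore give all of them the *same* bias, which only changes the offset. This lets each group be more accurate than the preceding one, and its residuals then reveal one more quantile of the noise.

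- **Stage I** - Find rough estimates for a first group.
- **Stage II** - Alternate between learning a quantile and locating a new group.
- **Stage III** - Locate every day against an accurate group, at all resolutions.

Refining a rough global estimate one vertex at a time is a familiar strategy; see, for example, [12].

Let $K$ be a large absolute constant, and put $\ell=\lfloor\log_2(|E|/(Km))\rfloor$. Taking the days in a fixed order, form disjoint groups $V_0,\dots,V_{\ell+2}$ of sizes

$$|V_t|=\Big\lfloor\frac{m}{2(\ell+3-t)^2}\Big\rfloor. \tag{4}$$

These sizes sum to less than $m$. Ties in any step are resolved by a fixed rule that uses only the inputs of that step. The algorithm returns zero if $E$ is empty, if $\ell<1$, if a group is empty, or if the thresholds below fail to increase strictly.

### B. Stage I - a rough start

On $V_0$, choose $x$ to minimize $\sum|d_{i,j}-x_i+x_j|$, where the sum is over the edges inside $V_0$. This is a linear program. For $i\in V_1$, let $x_i$ be a median of the values $x_j+d_{i,j}$ over its neighbors $j\in V_0$, or zero if there are none.

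Throughout, $\eta=10^{-6}$ and $R$ is a sufficiently large absolute constant.

**Lemma 1.** *Let $\tau^\circ=Q(3/4)$. Let $V_0,V_1$ be fixed disjoint sets with $|V_1|\ge|V_0|$ and $p|V_0|\ge R$. Except with probability $2e^{-c|V_0|}$, there is an offset $\alpha_1$ with*

$$\frac2{|V_1|}\sum_{i\in V_1}\min\Big\{1,\Big(\frac{x_i-s_i-\alpha_1}{\tau^\circ}\Big)^2\Big\}\le\eta.$$

The proof is in Appendix A.

### C. Stage II - learning the noise and the shifts together

Call thresholds $0=\tau_0<\tau_1<\dots<\tau_l$, with $l\ge1$, *valid* if

$$2^{-h}\le T(\tau_h)\le\tfrac32\,2^{-h}\qquad(0\le h\le l).$$

From the thresholds, compute

$$a_h=\frac1{\tau_{h+1}-\tau_h},\qquad J_l=\sum_{h<l}2^{-h}a_h^2,\qquad \rho_l=(2^lJ_l)^{-1/2}.$$

The *score* $\phi_l$ is the continuous odd function that has slope $a_h^2$ on $(\tau_h,\tau_{h+1})$ for $h<l$ and is constant on $[\tau_l,\infty)$. By Cauchy–Schwarz, its maximum $b_l=\sum_{h<l}a_h$ is at most $1/\rho_l$.

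For the analysis, put $\psi_l(e)=\min\{1,J_le^2\}$. We measure the inaccuracy of estimates on a group $U$, relative to an offset $\alpha$, by

$$\mathcal A_l(U,\alpha)=\frac{2^l}{|U|}\sum_{j\in U}\psi_l(x_j-s_j-\alpha).$$

The truncation in $\psi_l$ allows a few estimates to be arbitrarily wrong.

**Lemma 2.** *Let $\tau_0,\dots,\tau_l$ be valid, and let $\mu(e)=\mathbb E\,\phi_l(e+\beta)$.*

*(a) We have $\rho_l\le3r_f(2^{l-1})$. If $l\ge2$, then also $\rho_l\le\rho_{l-1}/\sqrt2$ and $\mathcal A_{l-1}\le\mathcal A_l\le66\mathcal A_{l-1}$.*

*(b) For $h\le l$ and $e\ge0$, we have $T(\tau_h-e)\le3\cdot2^{-h}+3\psi_l(e)$.*

*(c) The function $\mu$ is odd, nondecreasing and Lipschitz, with slope at least $J_l/8$ on $[-\tau_1,\tau_1]$.*

*(d) For every real $e$,*

$$|\mu(e)|\le3\sqrt{J_l\psi_l(e)}+6b_l\psi_l(e),\qquad \mathbb E\,\phi_l(e+\beta)^2\le18J_l+3b_l^2\psi_l(e).$$

To *locate* a day $i\notin U$ against $U$ at level $l$, take a root $x_i$ of the nondecreasing piecewise linear function

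$$x\longmapsto\sum_{j\in U:\ \{i,j\}\in E}\phi_l(x-x_j-d_{i,j}). \tag{5}$$

A root always exists. In the next two lemmas, the thresholds and the estimates on $U$ are fixed. Probabilities refer to the presence and the errors of the newly read pairs.

**Lemma 3.** *Let $\tau_0,\dots,\tau_l$ be valid and $\mathcal A_l(U,\alpha)\le\eta$. There is a nonrandom $\alpha'$ with $|\alpha'-\alpha|\le\rho_l/4$ for which the following hold.*

*(a) For every $i\notin U$ located against $U$ at level $l$, and every $0<z\le2^{l/2}/4$,*

$$\Pr(|x_i-s_i-\alpha'|>z\rho_l)\le2\exp\big(-c\,p|U|\,2^{-l}\min\{z,z^2\}\big).$$

*(b) Suppose $p|U|\ge R2^l$, and all days of a set $W$ disjoint from $U$ are located in this way. Then $\mathcal A_l(W,\alpha')\le\eta/66$, except with probability $C/|W|^2$.*

Let $\hat Q(U,q)$ be the least $y\ge0$ such that at most a fraction $5q/4$ of the edges inside $U$ satisfy $|d_{i,j}-x_i+x_j|>y$.

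**Lemma 4.** *Let $\tau_0,\dots,\tau_l$ be valid, $|U|\ge2$ and $\mathcal A_l(U,\alpha)\le\eta$. Let $q\in\{2^{-l},2^{-l-1}\}$ satisfy $T(\tau_l)\ge3q/2$. Then*

$$q\le T(\hat Q(U,q))\le3q/2,$$

*except with probability $4\exp(-cqp|U|^2)$.*

Lemmas 2–4 are proved in Appendices B–D.

Stage II runs as follows. For $t=1,\dots,\ell$, set $\tau_t=\hat Q(V_t,2^{-t})$, and then locate $V_{t+1}$ against $V_t$ at level $t$. Afterwards, locate $V_{\ell+2}$ against $V_{\ell+1}$ at level $\ell$. No pair is used by two steps of Stages I and II.

### D. Stage III - determining all day shifts

Days in $V_0\cup\dots\cup V_\ell$ use $V_{\ell+2}$ as their reference group. All other days use $V_\ell$. The reference estimates stay fixed throughout this stage.

Locate each day $i$ at every level $l=1,\dots,\ell$, obtaining $x_i^{(l)}$. Low levels fail very rarely, while high levels are more precise. We combine them by a variant of the Lepski-type device used in [13]. Start with $\tilde x_i^{(1)}=x_i^{(1)}$, and let $\tilde x_i^{(l+1)}$ be the point of

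$$[\tilde x_i^{(l)}-\rho_l,\ \tilde x_i^{(l)}+\rho_l]$$

nearest to $x_i^{(l+1)}$. The output $\hat s$ is the vector $\tilde x^{(\ell)}$ minus its mean.

A root of (5) is found by sorting the breakpoints. The whole procedure therefore needs one linear program and $O((m+|E|)\log^3m)$ further arithmetic operations.

**Theorem 1.** *There are absolute constants $K$ and $H$ with the following property. Let $n=mp\ge H$, let $f$ be any symmetric unimodal density, and let $s\in\mathbb R^V$. In model (1), with probability at least $1-1/m$, there is an offset $\alpha$ such that*

$$|\hat s-s-\alpha\mathbf 1|_{(k)}\le H\,r_f(n/L_k)\qquad\text{for all }k\in\{1,\dots,m\}\text{ with }L_k\le n/H. \tag{6}$$

*If also $mp\ge H\log(em)$ and $\sum_is_i=0$, then on the same event*

$$\sqrt{\frac1m\sum_i(\hat s_i-s_i)^2}\le H\,r_f(mp),\qquad \max_i|\hat s_i-s_i|\le H\,r_f\Big(\frac{mp}{\log(em)}\Big). \tag{7}$$

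The proof is in Appendix E.

### E. Explicit Dependence on the Noise

Keeping only the first term of the sum in (2) gives $r_f(n)\le w_0/\sqrt n$, where $w_0$ is the median of $|\beta|$. If the variance is $\sigma^2$, Chebyshev's inequality gives $w_0\le\sqrt2\sigma$. Thus (7) is never worse in order than the bound proved in [1].

Keeping only the last term shows that

$$r_f(n)\le\frac1{2nf_{\min}}\qquad\text{if }f\ge f_{\min}>0\text{ on its support}.$$

The rate $1/(mp)$ is therefore attained for every such density, including a fixed truncated normal density. Table II gives further cases, all of which are optimal by Theorem 2.

TABLE II. Orders of the optimal errors for $n\ge H\log(em)$

| Noise | RMSE | Worst day |
|---|---|---|
| normal, Laplace or Cauchy, scale $\sigma$ | $\sigma/\sqrt n$ | $\sigma\sqrt{\log(m)/n}$ |
| triangular on $[-M,M]$ | $M/\sqrt{n\log n}$ | $M\sqrt{\dfrac{\log m}{n\log(n/\log m)}}$ |
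| $f\propto(1-\lvert y\rvert/M)_+^\kappa$, fixed $0<\kappa<1$ | $Mn^{-1/(1+\kappa)}$ | $M(\log(m)/n)^{1/(1+\kappa)}$ |
| uniform on $[-M,M]$ | $M/n$ | $M\log(m)/n$ |

## IV. Optimality

**Definition 1 (Regular density).** *For $B\ge1$, a symmetric unimodal density is $B$-regular if $f/T^B$ is nondecreasing on $\{y\ge0:T(y)>0\}$.*

This is a condition of Csörgő–Révész type [14], whose differential form is $|f'|\le2Bf^2/T$. For $B=1$ it says that the hazard rate is monotone, which holds for every symmetric log-concave density. If $f^{-1/2}$ is convex, as for the Cauchy density, integrating its tangent bound gives $|f'|T\le4f^2$. Such a density is 2-regular.

The next lemma is one direction of the link between quantile gaps and Hellinger distance that [9] established for monotone hazard rates. We prove it for $B$-regular densities in Appendix F.

**Lemma 5.** *Let $f$ be $B$-regular, $x\ge1$, $0<\theta\le1$ and $\delta=\theta r_f(x)$. Then*

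$$\mathcal H^2(\delta):=\int\big(\sqrt{f(y-\delta)}-\sqrt{f(y)}\big)^2dy\le(B4^B+2)\,\frac\theta x.$$

**Theorem 2.** *Let $f$ be $B$-regular, and put $c_B=1/(16(B4^B+2))$. Let $k\in\{1,\dots,m\}$ satisfy $L_k\le n$. For every estimator $\hat s$ in model (1), which may depend on $f$, $p$ and $k$, there is an $s$ with $\sum_is_i=0$ such that*

$$\Pr\Big(\inf_\alpha|\hat s-s-\alpha\mathbf 1|_{(k)}\ge c_B\,r_f(n/L_k)\Big)\ge1-120\sqrt{k/m}.$$

The proof is in Appendix G. For $n\ge\log(em)$, taking $k=1$ matches the second bound in (7). For the first bound, fix $\epsilon\in(0,1)$ and $m\ge(120/\epsilon)^2$, and take $k=\lfloor(\epsilon/120)^2m\rfloor$. Then every estimator has, for some $s$, RMSE at least $c_B\,\epsilon\,r_f(n)/170$ with probability at least $1-\epsilon$.

## V. Conclusions

On Erdős–Rényi graphs with $mp\ge H\log(em)$ and i.i.d. symmetric log-concave errors, the optimal RMSE is of order $r_f(mp)$. One estimator attains it, together with the optimal worst-day error, without knowing the density. Its upper bounds hold for all symmetric unimodal densities, but we do not claim optimality outside the regular class, for instance when the density jumps inside its support. Sharp constants, and errors that are correlated because two pairs share a day, are not treated here.

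## Appendix

Write $A_{ij}$ for the indicator of the edge $\{i,j\}$. We use Chernoff bounds and the following form of Bernstein's inequality. If independent variables satisfy $|X_j|\le b$, $\sum\mathbb EX_j\ge\lambda>0$ and $\sum\mathbb EX_j^2\le\nu$, then

$$\Pr\Big(\sum X_j\le0\Big)\le\exp\Big(-\frac{\lambda^2}{2\nu+2b\lambda}\Big). \tag{8}$$

We also use an elementary property of symmetric unimodal densities.

**(U)** Among intervals of a given length, the probability is a nonincreasing function of the distance from the midpoint to zero.

### A. Proof of Lemma 1

*Proof:* Fix $0<\gamma\le1/40$ with $2(2\gamma+(41\gamma)^2)\le\eta$. Put $u=\gamma\tau^\circ$ and $v=|V_0|$. Since $v\ge R$, we may assume $v\ge2/\gamma$. Use the convention $\operatorname{sgn}(0)=-1$. Concavity of $1-T$ gives

$$\mathbb E\operatorname{sgn}(z\tau^\circ-\beta)=1-T(z\tau^\circ)\ge z/4\qquad(0\le z\le1). \tag{9}$$

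Let $\Delta_j=x_j-s_j$ on $V_0$. Sort these values. Let $S$ and $S'$ consist of the $\lceil\gamma v\rceil$ days with the largest and the smallest values respectively, and let $W$ be the rest. Lowering $x$ slightly on $S$ cannot decrease the objective, so

$$\sum_{i\in S,\ j\in V_0\setminus S}A_{ij}\operatorname{sgn}(\Delta_i-\Delta_j-\beta_{i,j})\le0.$$

If $\min_S\Delta-\max_{S'}\Delta\ge u$, monotonicity of the sign gives

$$\sum_{S\times S'}A_{ij}\operatorname{sgn}(u-\beta_{i,j})+\sum_{S\times W}A_{ij}\operatorname{sgn}(-\beta_{i,j})\le0. \tag{10}$$

For a fixed partition, the left side has mean at least $\gamma^3pv^2/4$ by (9). The second moments of its terms sum to at most $pv^2$. By (8), the probability that some partition with these sizes satisfies (10) is at most $3^v\exp(-c\gamma^6pv^2)$. This is at most $e^{-v}$ when $R$ is large.

Outside this event, there is an $\alpha_1$ such that $e_j=\Delta_j-\alpha_1$ satisfies $|e_j|\le u$ on $W$. Also $|W|\ge(1-3\gamma)v$.

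Condition on the pairs inside $V_0$. If $i\in V_1$ has $x_i-s_i-\alpha_1>41u$, then

$$\sum_{j\in V_0}A_{ij}\operatorname{sgn}(41u-e_j-\beta_{i,j})\le0.$$

By (9), this sum has mean at least $pv\big((1-3\gamma)10\gamma-3\gamma\big)\ge\gamma pv$. Applying (8) to both tails gives $\Pr(|x_i-s_i-\alpha_1|>41u)\le\gamma$ for large $R$.

These events are independent over $i$. Except with probability $e^{-\gamma|V_1|/3}$, at most a fraction $2\gamma$ of them occur. The choice of $\gamma$ completes the proof. ∎

### B. Proof of Lemma 2

*Proof:* Validity implies

$$2^{-h}/4\le T(\tau_h)-T(\tau_{h+1})\le2^{-h}\qquad(h<l). \tag{11}$$

(a) We have $\tau_1\le w_0$. For $h\ge1$, validity gives $\tau_{h+1}-\tau_h\le w_{h-1}+w_h\le3w_h$. Thus $a_h\ge1/(3w_h)$ for all $h<l$, which gives the first claim.

Convexity of $T$ and (11) give $2^{-h}a_h/4\le2^{1-h}a_{h-1}$, that is, $a_h\le8a_{h-1}$. Hence $J_{l-1}\le J_l\le33J_{l-1}$, and the other claims follow.

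(b) If $h\le1$ or $\tau_h-e\ge\tau_{h-1}$, the first term suffices. Otherwise, let $j$ be the least index in $\{1,\dots,h-1\}$ with $\tau_j>\tau_h-e$. Then $T(\tau_h-e)\le3\cdot2^{-j}$. Also $e>\tau_h-\tau_j\ge1/a_j$, so $J_le^2\ge2^{-j}$. Therefore $T(\tau_h-e)\le3\psi_l(e)$.

(c) Only the slope needs proof. For $0\le e\le\tau_1$, shifting $(\tau_h,\tau_{h+1})$ by $-e$ does not move its midpoint farther from zero. By (U) and (11),

$$\mu'(e)=\mathbb E\,\phi_l'(e+\beta)\ge\sum_{h<l}a_h^2\Pr(\tau_h<\beta<\tau_{h+1})\ge J_l/8.$$

Negative $e$ follows by symmetry.

(d) We may take $e\ge0$. Write $\phi_l=\sum_{h<l}g_h$, where $g_h$ is odd and continuous, with slope $a_h^2$ on $\tau_h<|y|<\tau_{h+1}$ and slope zero elsewhere.

The difference $g_h(e+\beta)-g_h(\beta)$ lies in $[0,\min\{a_h^2e,2a_h\}]$. It vanishes unless $|\beta|>\tau_h-e$. By (b),

$$0\le\mu(e)\le3J_le+6b_l\psi_l(e).$$

This is the first bound when $J_le^2\le1$. Otherwise the first bound follows from $|\mu|\le b_l$.

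Finally, $|g_h(y)|\le a_h\mathbf 1\{|y|>\tau_h\}$, so (b) gives

$$\mathbb E\,\phi_l(e+\beta)^2\le3\sum_{h,j<l}a_ha_j2^{-\max\{h,j\}}+3b_l^2\psi_l(e).$$

The double sum equals $\sum_{h,j}(2^{-h/2}a_h)(2^{-j/2}a_j)2^{-|h-j|/2}$. It is at most $6J_l$, because $\sum_{j\in\mathbb Z}2^{-|j|/2}<6$. ∎

### C. Proof of Lemma 3

*Proof:* Change the unit of time so that $J_l=1$, and drop the subscript $l$. Then $\rho=2^{-l/2}$, $b\le1/\rho$ and $\tau_1\ge1$. Put $N=p|U|$ and $e_j=x_j-s_j-\alpha$. The average of $\psi(e_j)$ over $U$ is at most $\eta\rho^2$. Define

$$\bar\mu(u)=\frac1{|U|}\sum_{j\in U}\mu(u-e_j).$$

Lemma 2(d) and Jensen's inequality give $|\bar\mu(0)|\le(3\sqrt\eta+6\eta)\rho\le\rho/64$. At least half of the $e_j$ lie in $[-1/2,1/2]$. By Lemma 2(c), $\bar\mu$ has slope at least $1/16$ on that interval. It therefore has a zero $u_0$ with $|u_0|\le\rho/4$. Set $\alpha'=\alpha+u_0$, which does not depend on $i$.

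(a) Since $z\rho\le1/4$, we have $\lambda:=\bar\mu(u_0+z\rho)\ge z\rho/16$. If $x_i>s_i+\alpha'+z\rho$, monotonicity of (5) implies

$$\sum_{j\in U}X_j\le0,\qquad X_j=A_{ij}\,\phi(u_0+z\rho-e_j-\beta_{i,j}).$$

The sum has mean $N\lambda$. To bound the second moments, write the score in $X_j$ as $\phi(u_0-e_j-\beta_{i,j})+D_j$. Here $0\le D_j\le2b$, and the average of $\mathbb ED_j$ is $\lambda$.

Since $\psi(u_0-e_j)\le2u_0^2+2\psi(e_j)$, the average of $\psi(u_0-e_j)$ is at most $\rho^2/6$. Lemma 2(d) now gives

$$\sum_j\mathbb EX_j^2\le N\big(2(18+\tfrac12)+4b\lambda\big)\le N(37+4\lambda/\rho).$$

By (8), the probability is at most $\exp\big(-N\lambda^2/(74+10\lambda/\rho)\big)$. This expression decreases in $\lambda$, so we may substitute $\lambda=z\rho/16$. The lower tail is treated in the same way, and (a) follows.

(b) Put $Y_i=2^l\psi(x_i-s_i-\alpha')$, so that $\mathcal A_l(W,\alpha')$ is the average of the $Y_i$. For every $z>0$,

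$$\Pr(Y_i>16z^2)\le2\exp(-cR\min\{z,z^2\}).$$

For $z\le2^{l/2}/4$ this follows from (a). For larger $z$ the event is empty, because $Y_i\le2^l$.

Integrating gives $\mathbb EY_i\le C/R$ and $\mathbb EY_i^4\le C$. Choose $R$ so that $\mathbb EY_i\le\eta/132$. The $Y_i$ are independent, so their average has fourth central moment at most $C/|W|^2$. Markov's inequality proves (b). ∎

### D. Proof of Lemma 4

*Proof:* Put $e_j=x_j-s_j-\alpha$. Let $\bar T(y)$ be the average of $\Pr(|\beta-e_i+e_j|>y)$ over the pairs in $U$. By (U), $\bar T\ge T$, so $\bar T(Q(3q/2))\ge3q/2$.

Next let $y=Q(q)$ and $\delta=1/(80a_{l-1})$. By convexity and (11), the absolute slope of $T$ on $[\tau_l,\infty)$ is at most $2^{1-l}a_{l-1}$. On that half-line, $T$ changes by at most $q/20$ over a distance $\delta$. Since $T(\tau_l)\ge3q/2$, it follows that $y-\delta\ge\tau_l$ and $T(y-\delta)\le1.05q$.

If $|e|>\delta$, then $\psi_l(e)\ge2^{1-l}/6400$, and Lemma 2(b) gives $T(y-|e|)\le10^4\psi_l(e)$. Hence, for every $e$,

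$$\Pr(|\beta+e|>y)\le1.05q+10^4\psi_l(e).$$

Using $\psi_l(e_i-e_j)\le2\psi_l(e_i)+2\psi_l(e_j)$, we obtain

$$\bar T(y)\le1.05q+4\cdot10^4\eta\,2^{-l}\le1.13q.$$

Let $P=p\binom{|U|}2$. By Chernoff bounds, except with probability $4e^{-cqP}$, all of the following hold:

- The number of edges inside $U$ lies in $[0.99P,1.01P]$.
- At least $1.4qP$ absolute residuals exceed $Q(3q/2)$.
- At most $1.2qP$ absolute residuals exceed $Q(q)$.

Then $Q(3q/2)\le\hat Q(U,q)\le Q(q)$. ∎

### E. Proof of Theorem 1

*Proof:* We choose $K\ge36R$ large, and then $H\ge16K$ large. Since $m\ge n\ge H$, we may assume that $m$ exceeds any given absolute constant.

Except with probability $2e^{-cmn}\le1/(5m)$, we have $mn/4\le|E|\le mn$, and therefore

$$n/(8K)\le2^\ell\le n/K. \tag{12}$$

At most four integers satisfy (12). It suffices to analyze the algorithm with each of them as a deterministic value of $\ell$, and to bound its failure probability by $1/(5m)$. Fix such an $\ell$. By (4), (12) and the inequality $2^j/j^2\ge8/9$ for integers $j\ge1$,

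$$|V_t|\ge\frac{m}{4(\ell+3-t)^2}\ge\frac{cm}{\log^2m},\qquad p|V_t|\ge\frac{K2^t}{36}. \tag{13}$$

*Stages I and II.* Every step reads new pairs, so the lemmas apply conditionally on the preceding steps. We show by induction that, outside their failure events, for $t=1,\dots,\ell$ there is an offset $\alpha_t$ such that

$$\tau_0,\dots,\tau_t\text{ are valid},\qquad\mathcal A_t(V_t,\alpha_t)\le\eta. \tag{14}$$

The auxiliary thresholds $(0,\tau^\circ)$ are valid. Lemma 1 allows us to apply Lemma 4 to them with $l=1$ and $q=1/2$. The computation of $\hat Q$ does not use these thresholds. We conclude that $(0,\tau_1)$ is valid and $\tau_1\ge\tau^\circ$. Lemma 1 then gives (14) for $t=1$.

Assume (14) for some $t<\ell$. Lemma 3(b) gives an offset $\alpha_{t+1}$ with $\mathcal A_t(V_{t+1},\alpha_{t+1})\le\eta/66$. Lemma 4, with $l=t$ and $q=2^{-t-1}$, shows that $\tau_{t+1}$ extends the valid sequence. Lemma 2(a) gives (14) for $t+1$.

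Two more applications of Lemma 3, both at level $\ell$, give

$$\mathcal A_\ell(V_{\ell+2},\alpha_{\ell+2})\le\eta,\qquad|\alpha_{\ell+2}-\alpha_\ell|\le\rho_\ell/2.$$

By (13), the total failure probability so far is at most $C\log^5(m)/m^2$.

*Stage III.* We treat the two classes of days separately.

- For days with reference $V_\ell$, condition on all pairs inside $V_0\cup\dots\cup V_\ell$.
- For days with reference $V_{\ell+2}$, condition on all pairs read in Stages I and II.

In each case the conditioning fixes the thresholds and the reference estimates. We work on the event that the steps producing them succeeded. The pairs joining the class to its reference group have not been exposed, and different days of the class use disjoint sets of pairs.

Let $\alpha_*$ be the offset of the reference group $U$. By Lemma 2(a), $\mathcal A_l(U,\alpha_*)\le\eta$ for all $l\le\ell$. Apply Lemma 3(a) with $z=1/4$, and use (13). For large $K$,

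$$\Pr\big(|x_i^{(l)}-s_i-\alpha_*|>\rho_l/2\big)\le2\exp(-10\cdot2^{\ell-l}).$$

The sum of these bounds over levels $1,\dots,l$ is at most $\exp(-8\cdot2^{\ell-l})$. If none of those levels fails, no clipping occurs up to level $l$, so $\tilde x_i^{(l)}=x_i^{(l)}$. The later levels move the estimate by at most $\sum_{l\le h<\ell}\rho_h\le3.5\rho_l$. Consequently,

$$\Pr\big(|\tilde x_i^{(\ell)}-s_i-\alpha_\ell|>5\rho_l\big)\le\exp(-8\cdot2^{\ell-l}). \tag{15}$$

Within each class, these events are conditionally independent over $i$.

*Ranks.* Suppose $L_k\le n/H$. Then $1\le L_k\le2^{\ell-1}$, so some $l\in\{1,\dots,\ell\}$ satisfies $L_k\le2^{\ell-l}<2L_k$. If $k$ of the events in (15) occur, then $k'=\lceil k/2\rceil$ of them occur in one class. The probability of this is at most

$$2\big(em\,e^{-8L_k}/k'\big)^{k'}\le2e^{-3kL_k}\le2m^{-3},$$

where we used $kL_k\ge\log(em)$. After a union bound over $k$, the total failure probability is below $1/(5m)$.

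We have $n/(32KL_k)\le2^{l-1}\le n/L_k$. By Lemma 2(a) and (3),

$$5\rho_l\le15\,r_f(2^{l-1})\le H_0\,r_f(n/L_k),\qquad H_0=45(32K)^2.$$

Centering changes only the offset. This proves (6), with the constant $H_0$ on its right side.

*Norms.* If $n\ge H\log(em)$, then (6) covers every $k$. By (3),

$$\frac1m\|\hat s-s-\alpha\mathbf 1\|_2^2\le9H_0^2\,r_f(n)^2\,\frac1m\sum_{k=1}^mL_k^4\le585H_0^2\,r_f(n)^2,$$

because $\int_0^1\log^4(e/x)\,dx=65$. When $\sum_is_i=0$, the left side equals $\|\hat s-s\|_2^2/m+\alpha^2$. So both the RMSE and $|\alpha|$ are at most $25H_0r_f(n)$. Together with the case $k=1$ of (6), this proves (7) for $H\ge26H_0$. ∎

### F. Proof of Lemma 5

*Proof:* Put $y_h=Q(2^{-h})$, $h_*=\lfloor\log_2x\rfloor$ and $y_*=y_{h_*+1}$. For $0\le y\le y'\le y_*$, regularity gives

$$f(y)\ge f(y')\ge f(y)\big(T(y')/T(y)\big)^B.$$

Thus $f$ is positive and Lipschitz on $[-y_*,y_*]$, with $|f'|\le2Bf^2/T$ almost everywhere on $[0,y_*]$.

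The interval $[y_h,y_{h+1}]$ has probability $2^{-h-2}$, and $f\ge2^{-B}f(y_h)$ on it. Hence $f(y_h)\le2^{B-h-2}/w_h$, and

$$\int_{y_h}^{y_{h+1}}\frac{f'^2}f\le B2^{h+2}\int_{y_h}^{y_{h+1}}|f'|f\le B2^{h+1}f(y_h)^2\le B4^B2^{-h-3}w_h^{-2}.$$

Write $\sqrt f=g_1+g_2$, where $g_2=\min\{\sqrt f,\sqrt{f(y_*)}\}$. The function $g_1$ is Lipschitz and vanishes outside $[-y_*,y_*]$. Summing the last display over $h\le h_*$ gives

$$\|g_1(\cdot-\delta)-g_1\|_2^2\le\delta^2\|g_1'\|_2^2\le\frac{B4^B\theta^2}{16x}.$$

The function $g_2^2$ has total variation $2f(y_*)$. Also $f(y_*)\le2^{-h_*-2}/w_{h_*}$ and $r_f(x)\le w_{h_*}$. Therefore

$$\|g_2(\cdot-\delta)-g_2\|_2^2\le\|g_2^2(\cdot-\delta)-g_2^2\|_1\le2\delta f(y_*)\le\theta/x.$$

Finally, $\mathcal H^2(\delta)$ is at most twice the sum of these two bounds. ∎

### G. Proof of Theorem 2

*Proof:* As in lower bounds for exact recovery [15], we count the single-coordinate changes that do not decrease the likelihood. A double count on the cube then shows that many errors are unavoidable.

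We may assume $k<m/14400$, since otherwise the claim is empty. Let $\delta=4c_B\,r_f(n/L_k)$. Lemma 5 gives $\mathcal H^2(\delta)\le L_k/(4n)\le1/4$.

Draw $\xi$ uniformly from $\{0,1\}^m$, and let $s$ be $\delta\xi$ minus its mean. Condition on any internal randomness of the estimator. Say that a binary vector $\zeta$ *fits* if

$$|\hat s-\delta\zeta-\alpha\mathbf 1|_{(k)}<\delta/4\quad\text{for some }\alpha.$$

By averaging over $\xi$, it suffices to show that $\xi$ fits with probability at most $120\sqrt{k/m}$.

*Reduction to Hamming distance.* Let $\hat\xi$ be the lexicographically first vector that fits, or zero if none does. Let $D$ be the Hamming distance between $\xi$ and $\hat\xi$.

Suppose $\xi$ fits. Outside fewer than $2k$ coordinates, the integers $\xi_i-\hat\xi_i$ lie in one open interval of length one, so they are equal. If their common value is $\pm1$, then $\xi$ is constant on those coordinates. By Chebyshev's inequality, each binary value occurs at least $m/4$ times in $\xi$, except with probability $4/m$. Thus

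$$\Pr(\xi\text{ fits})\le4/m+\Pr(D<2k). \tag{16}$$

*Many coordinates can be flipped.* The likelihood of $\zeta$ is proportional to $\prod_{\{i,j\}\in E}f(d_{i,j}-\delta\zeta_i+\delta\zeta_j)$. Let $F(\zeta)$ count the coordinates whose flip does not decrease it.

The likelihood of $\xi$ is almost surely positive. Given $\xi$, the event that $i$ is counted in $F(\xi)$ therefore depends only on the pairs containing $i$. By symmetry of $f$, its probability $q$ depends on neither $i$ nor $\xi$.

Let $P_0,P_1$ be the densities of the data on those pairs under the two values of $\xi_i$. By Cauchy–Schwarz,

$$2q\ge\int\min\{P_0,P_1\}\ge\frac12\Big(\int\sqrt{P_0P_1}\Big)^2=\frac12\Big(1-\frac{p\mathcal H^2(\delta)}2\Big)^{2(m-1)}\ge\frac12e^{-L_k/2}.$$

Hence $mq\ge\sqrt{km}/7\ge8k$.

Given $\xi$, expand each of the $m$ indicators in its orthogonal Hoeffding decomposition with respect to the independent pair variables. A component indexed by a nonempty set of pairs occurs in at most two indicators, because a pair has two endpoints. It follows that $\operatorname{Var}(F(\xi)\mid\xi)\le2mq$. Therefore

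$$\Pr(F(\xi)<mq/2)\le8/(mq). \tag{17}$$

*Double counting.* Fix the data, and let $\pi$ be the posterior law of $\xi$. Consider a vector $\zeta$ at distance $j<2k$ from $\hat\xi$ with $F(\zeta)\ge mq/2$. It has at least $mq/2-2k\ge mq/4$ neighbors at distance $j+1$ whose posterior probability is at least $\pi(\zeta)$. Each vector at distance $j+1$ has $j+1\le2k$ neighbors at distance $j$. Thus

$$\frac{mq}4\,\pi(D=j,\ F\ge mq/2)\le2k\,\pi(D=j+1).$$

Summing over $j<2k$ and averaging over the data gives

$$\Pr(D<2k,\ F(\xi)\ge mq/2)\le8k/(mq).$$

Combining this with (16) and (17),

$$\Pr(\xi\text{ fits})\le\frac4m+\frac{16k}{mq}\le120\sqrt{k/m}.\qquad∎$$
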